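# A One-Identity Proof of the Bias Bound for Always-On Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Equilibrium-based learning algorithms normally let a network relax before updating its parameters. Williams, Bredenberg and Lajoie (2023) showed that one can instead update at every step of a phase of fixed or random length, and bounded the resulting bias. We give a short, self-contained proof of their theorem from a single telescoping identity. The proof treats both kinds of phase together, uses fewer hypotheses, and gives a sharper bound with explicit constants. For uniformly mixing networks, including Boltzmann machines, it also answers their question of whether the second error term can be made independent of phase length.

## 1. Introduction

*Equilibrium-based* learning estimates a gradient from the long-run activity of a network. Ordinarily, the parameters are held fixed during a *phase* of network dynamics, and one update with learning rate $\eta$ is made at the end. In *Always-on Learning* (AoL), an update with learning rate $\eta/\tau$ is made at every step, where $\tau$ is the mean phase length. The network then relaxes towards a moving target, and the total update is biased.

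The main theorem of Williams et al. (2023, Theorem 3.4, stated in full as Theorem B.1) says that, for Markov network dynamics, this bias is

$$
\mathcal O\Big(\frac{\eta s}{\tau}\Big)+\mathcal O(\eta^2\tau),\qquad s=\tau^m,\quad 0<m<1. \tag{1}
$$

Besides linearizing the gradient, their proof has four ingredients:

1. Conditioning on the phase lasting at least $s$ steps, with an asymptotic estimate of the probability that it does not.
2. A recursive expansion of the law of the network state into nested integrals, controlled by bounds on multi-step transition densities.
3. A split of the phase at time $s$ into a transient part and an equilibrated part.
4. An average over the phase length, using its conditional moments up to order three.

**Contributions:** We prove the theorem without any of these ingredients. We track one quantity: the bias still to come if the parameters were reset to their initial value and frozen there. Its increments telescope, and what remains involves only a single transition of the network. The whole proof is in §A.1, and it needs only the mean value theorem and Fubini's theorem. The cutoff $s$ disappears from both the proof and the bound. Separately, we show that the deterministic analog stated by Williams et al. needs an additional hypothesis.

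## 2. Background

**Always-on Learning:** Let $p(x\mid z,\theta)$ be a transition density on a state space $\mathcal Z$, with parameter $\theta\in\mathbb R^d$. Integrals are taken against a fixed $\sigma$-finite measure, so they are sums when $\mathcal Z$ is discrete. All functions are assumed measurable. Given a gradient estimate $\hat g$ and an initial pair $(z_0,\theta_0)$, the learning dynamics are

$$
z_{t+1}\sim p(\,\cdot\mid z_t,\theta_t),\qquad \theta_{t+1}=\theta_t-\frac{\eta}{\tau}\,\hat g(z_t,\theta_t). \tag{2}
$$

We let this recursion run for all $t\ge0$. The phase consists of its first $T$ steps. Either $T=\tau$, or the phase is ended after each step by an independent coin with success probability $1/\tau$. Thus $T$ is independent of the trajectory, and

$$
w_t:=\Pr(T>t)\quad\text{equals}\quad \mathbf 1_{t<\tau}\quad\text{or}\quad(1-1/\tau)^t .
$$

The total update is

$$
G=\theta_0-\theta_T=\frac\eta\tau\sum_{t<T}\hat g(z_t,\theta_t).
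$$

The *frozen* chain is the one whose parameter stays at $\theta_0$. Let $\bar g$ be the mean of $\hat g(\cdot,\theta_0)$ under its stationary distribution. The *bias* is $\mathbb E[G]-\eta\bar g$.

**Example, the Boltzmann Machine:** In a Boltzmann machine (Ackley et al., 1985), $\mathcal Z$ is the finite set of configurations of the unclamped units. The kernel $p$ is a Gibbs sweep, which is strictly positive and smooth in the weights. The entries of $\hat g$ are constant multiples of products of two activations.

**Related Work:** The closest work is Williams et al. (2023), which contains the only proof of (1) that we know. The telescoping device used here is classical. In reinforcement learning it appears in the performance difference lemma (Kakade & Langford, 2002) and in the usual proof of the simulation lemma of Kearns & Singh (2002).

In stochastic approximation and adaptive Monte Carlo, the same device is applied to solutions of Poisson's equation (Benveniste et al., 1990). Laitinen & Vihola (2024) give an elementary account under ergodicity that is uniform in state and parameter, which we do not assume. Discounted versions appear in Kushner & Yin (2003) and Atchadé & Fort (2010), and Roberts & Rosenthal (2007) compare an adaptive chain with a frozen one by coupling.

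Our observation is that the weights $w_t$ supply exactly the right discount for AoL. They make the relevant series converge without any uniform mixing, and they account for the phase length with no approximation. The proof does not invoke any result from these works.

## 3. Theoretical Results

Write $|\cdot|$ for the Euclidean norm and $\|f\|=\sup_z|f(z)|$. Define

$$
P_\theta f(z)=\int f(x)\,p(x\mid z,\theta)\,dx,\qquad P=P_{\theta_0},\qquad h=\hat g(\cdot,\theta_0)-\bar g .
$$

### 3.1 Bias for Markov Dynamics

We make three assumptions, with constants independent of $\eta$ and $\tau$. In §A.2 we check that they follow from those of Williams et al.

**(A1) Regularity.** For all $z$ and $\theta$, we have $|\hat g(z,\theta)|\le M$ and $|\hat g(z,\theta)-\hat g(z,\theta_0)|\le K|\theta-\theta_0|$.

By (2), it follows that

$$
|\theta_t-\theta_0|\le r_t:=M\eta t/\tau .
$$

**(A2) Integrability.** The density $p$ is continuously differentiable in $\theta$, and there is a constant $L$ such that, whenever $w_t>0$,

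$$
\int \mathbb E\Big[\max_{|\xi-\theta_0|\le\min(r_t,1)}|\nabla_\theta\, p(x\mid z_t,\xi)|\Big]dx\le L .
$$

Increasing $L$ if necessary, we take $L\ge2$.

**(A3) Convergence.** The frozen chain started at $z_0$ satisfies $A:=\sum_{j\ge0}|P^jh(z_0)|<\infty$.

**Theorem 3.1.** *Assume (A1)–(A3). For either kind of phase, and all $\eta>0$ and $\tau\ge1$,*

$$
\big|\mathbb E[G]-\eta\bar g\big|\le A\,\frac{\eta}{\tau}+M(K+LH)\,\eta^2,
\qquad\text{where}\quad H:=\sum_{j\ge0}w_j\|P^jh\|\le 2M\tau. \tag{3}
$$

*In particular, the bias is $\mathcal O(\eta/\tau)+\mathcal O(\eta^2\tau)$. Since $s\ge1$, this implies (1) for every $m$.*

**Remark:** At $\tau=\eta^{-1/2}$ the bias is $\mathcal O(\eta^{3/2})$. Williams et al. report $\mathcal O(\eta^{5/4})$ for this scaling.

At the end of their Appendix C, Williams et al. ask whether the term $\eta^2\tau$ can be lowered to $\eta^2$. Since $w_j\le1$, Equation (3) shows that it can whenever the frozen chain converges uniformly in its initial state.

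**Corollary 3.2.** *If in addition $\sum_j\|P^jh\|<\infty$, then the bias is $\mathcal O(\eta/\tau)+\mathcal O(\eta^2)$.*

A finite, irreducible, aperiodic chain converges exponentially fast in total variation, uniformly in its initial state (Levin & Peres, 2017, Theorem 4.9). The corollary therefore covers such chains, and in particular Boltzmann machines.

### 3.2 Bias for Deterministic Dynamics

Williams et al. (2023, Theorem 3.5) also state the bound $\mathcal O(\eta s/\tau)+\mathcal O(\eta^2)$ for dynamics $z_{t+1}=F(z_t,\theta_t)$. Here $\bar g$ is the value of $\hat g(\cdot,\theta_0)$ at the fixed point. This companion statement does not hold as written (see §B for the proof).

**Proposition 3.3.** *There are bounded, continuously differentiable $F$ and $\hat g$, with bounded partial derivatives, such that:*

1. *for each fixed $\theta$, every orbit is within $36/t^2$ of the unique fixed point at each time $t\ge1$;*
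2. *the bias is not $\mathcal O(\eta s/\tau)+\mathcal O(\eta^2)$ for any $0<m<1$.*

Their bound does hold if $F(\cdot,\theta_0)$ is a contraction, by the same identity that proves Theorem 3.1 (see the remark in §B).

## 4. Discussion

The two terms in (3) have separate causes. The first is the cost of starting away from equilibrium, and it is present even with frozen parameters. The second is the cost of parameter drift, with $H$ measuring how long a single perturbed transition continues to matter. The end of the phase limits this time to order $\tau$, which gives the original theorem. Uniform mixing limits it to order one, which gives Corollary 3.2. We do not claim that $\eta^2\tau$ is optimal in the absence of uniform mixing.

The proof uses the distribution of $T$ only through its mean and the inequality $w_{i+j}\le w_iw_j$. It therefore applies to any independent phase length satisfying this inequality.

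## 5. Conclusion

The bias bound for always-on learning follows from one telescoping sum and an estimate for a single transition. Random phase lengths need no separate treatment, and no burn-in time has to be chosen.

## A. Bias of Always-on Learning

### A.1 Proof of Theorem 3.1

For both kinds of phase, $\sum_t w_t=\tau$ and $w_{i+j}\le w_iw_j$. Hence

$$
\sum_t t\,w_t\le\sum_{i,j}w_{i+j}\le\tau^2 .
$$

Also $\|P^jh\|\le\|h\|\le2M$, so $H\le2M\tau$.

**Step 1: The identity.** Define $V_t=\sum_{j\ge0}w_{t+j}P^jh$. Directly from this definition,

$$
V_t=w_th+PV_{t+1},\qquad \|V_t\|\le w_tH,\qquad |V_0(z_0)|\le A .
$$

Put $v_t=\mathbb E[V_t(z_t)]$. By (2), $v_{t+1}=\mathbb E[P_{\theta_t}V_{t+1}(z_t)]$. Therefore

$$
w_t\,\mathbb E[\hat g(z_t,\theta_t)-\bar g]=v_t-v_{t+1}+e_t, \tag{4}
$$

where

$$
e_t=w_t\,\mathbb E\big[\hat g(z_t,\theta_t)-\hat g(z_t,\theta_0)\big]+\mathbb E\big[(P_{\theta_t}-P)V_{t+1}(z_t)\big].
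$$

Since $T$ is independent of the trajectory, $\mathbb E[G]=\frac\eta\tau\sum_tw_t\,\mathbb E[\hat g(z_t,\theta_t)]$. Summing (4), and using $|v_t|\le w_tH\to0$, gives

$$
\mathbb E[G]-\eta\bar g=\frac\eta\tau\Big(V_0(z_0)+\sum_{t\ge0}e_t\Big). \tag{5}
$$

**Step 2: The remainder.** If $w_t=0$, then $e_t=0$. Otherwise,

$$
\mathbb E\int\big|p(x\mid z_t,\theta_t)-p(x\mid z_t,\theta_0)\big|\,dx\le Lr_t .
$$

For $r_t\le1$ this follows from the mean value theorem and (A2). For $r_t>1$ it holds because the left side is at most $2\le L$.

Together with (A1) and $\|V_{t+1}\|\le w_tH$, this gives $|e_t|\le(K+LH)\,w_tr_t$. Finally,

$$
\sum_tw_tr_t=\frac{M\eta}{\tau}\sum_t t\,w_t\le M\eta\tau .
$$

Substituting into (5) yields (3). $\qquad\blacksquare$

### A.2 Assumptions of Theorem 3.1

We compare our assumptions with those of Theorem B.1 in Williams et al. (2023). The choice of norm on $\mathbb R^d$ affects only the constants.

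**Regularity:** They assume that $\hat g$ is bounded and has a bounded derivative in $\theta$. This gives (A1).

**Integrability:** They assume that $p$ is continuously differentiable in $\theta$ and that

$$
\Gamma(x)=\int|\nabla_\theta\, p(x\mid y,\xi_{\max})|\;p(y\mid z_0,\theta_0)\,dy
$$

is integrable. We read this notation as it is used in Step 2 of their proof. There, $\xi_{\max}$ maximizes the norm of the derivative over the parameters within the phase's maximal displacement, and $p(y\mid z_0,\theta_0)$ is the law of the current state under (2). The same $\Gamma$ serves at every time step, and its integral is absorbed into the constants of (1). This gives (A2), whose maximum is over a set that is no larger. For finite $\mathcal Z$, (A2) follows from continuous differentiability alone.

**Convergence:** They assume that expectations of bounded measurable functions converge at rate $\mathcal O(1/t^2)$ under the frozen chain. Applied to the coordinates of $h$, this gives (A3).

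Their remaining hypothesis, that the multi-step transition densities are bounded, is not needed.

**Remark:** One could instead read $p(y\mid z_0,\theta_0)$ as the law of the frozen chain $y_t$, so that (A2) holds with $y_t$ in place of $z_t$. Then (3) still holds with $2M\tau$ in place of $H$, by exchanging the roles of the two chains.

To see this, let $W_t(z,\theta)$ be the expectation of $\sum_{k\ge t}w_k(\hat g(z_k,\theta_k)-\bar g)$ when (2) is started from $(z,\theta)$ at time $t$. Then $|W_t|\le2M\tau w_t$, and the bias is $\frac\eta\tau W_0(z_0,\theta_0)$. Set $\vartheta_0=\theta_0$ and $\vartheta_{t+1}=\vartheta_t-\frac\eta\tau\hat g(y_t,\vartheta_t)$, and put $u_t=\mathbb E[W_t(y_t,\vartheta_t)]$. Then

$$
\begin{aligned}
u_t-u_{t+1}={}&w_tP^th(z_0)+w_t\,\mathbb E\big[\hat g(y_t,\vartheta_t)-\hat g(y_t,\theta_0)\big]\\
&+\mathbb E\int\big[p(x\mid y_t,\vartheta_t)-p(x\mid y_t,\theta_0)\big]W_{t+1}(x,\vartheta_{t+1})\,dx .
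\end{aligned}
$$

Step 2 bounds the last two terms together by $(K+2LM\tau)w_tr_t$, and summing over $t$ gives the claim.

## B. Deterministic Equilibrium Dynamics

**Proof of Proposition 3.3.** Take $\mathcal Z=[-1,1]$, $\theta\in\mathbb R$, and

$$
\phi(z)=z|z|^{1/2},\qquad F(z,\theta)=z+\tfrac12\big(\sin\theta-\phi(z)\big),\qquad \hat g(z,\theta)=z-2 .
$$

We have $\partial_zF\in[\frac14,1]$ and $F(\pm1,\theta)\in\mathcal Z$. So $F(\cdot,\theta)$ is an increasing map of $\mathcal Z$ into itself, and the regularity claims hold.

**Step 1: Convergence.** For fixed $\theta$, the unique fixed point is $\phi^{-1}(\sin\theta)$. By monotonicity, an orbit never crosses it. Let $d_t$ be the distance from the orbit to the fixed point.

For all $a,b$, we have $|\phi(a)-\phi(b)|\ge2^{-1/2}|a-b|^{3/2}$. This follows from superadditivity of $u^{3/2}$ when $a$ and $b$ have the same sign, and from convexity otherwise. Hence

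$$
d_{t+1}\le d_t\big(1-\sqrt{d_t}/3\big).
$$

Unless the orbit is at the fixed point, the inequality $(1-u)^{-1/2}\ge1+u/2$ gives $d_{t+1}^{-1/2}\ge d_t^{-1/2}+1/6$. Thus $d_t\le36/t^2$.

**Step 2: The bias.** Take $z_0=\theta_0=0$, $\eta\le1/2$ and $T=\tau=3n$. Then $\bar g=-2$, and the bias is $\frac\eta\tau\sum_{t<\tau}z_t$.

Since $-3\le\hat g\le-1$, we have $\eta t/\tau\le\theta_t\le3/2$ throughout the phase. For $\theta\in[0,3/2]$, the map $F$ is increasing in both arguments. Hence $z_t\ge0$, and for $t\ge n$ the state $z_t$ dominates the orbit with fixed parameter $\eta/3$ started from $0$ at time $n$. Applying Step 1 for $2n\le t<3n$ gives

$$
G-\eta\bar g\ge\frac\eta3\Big(\sin^{2/3}(\eta/3)-\frac{36}{n^2}\Big).
$$

As $n\to\infty$, we have $s/\tau\to0$. The stated bound would therefore force $\eta\sin^{2/3}(\eta/3)=\mathcal O(\eta^2)$ as $\eta\to0$. The left side has order $\eta^{5/3}$, a contradiction. $\qquad\blacksquare$

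**Remark on Contractive Dynamics:** Assume (A1) and (A3), with $P_\theta f(z)=f(F(z,\theta))$. Suppose that $F$ is $L_F$-Lipschitz in $\theta$, that $h$ is $L_h$-Lipschitz, and that $F(\cdot,\theta_0)$ is $\rho$-Lipschitz with $\rho<1$. Identity (5) is unchanged. Since $P^jh$ is $L_h\rho^j$-Lipschitz, $V_{t+1}$ is $w_tL_h/(1-\rho)$-Lipschitz. Thus

$$
|e_t|\le\Big(K+\frac{L_FL_h}{1-\rho}\Big)w_tr_t ,
$$

and the bias is $\mathcal O(\eta/\tau)+\mathcal O(\eta^2)$.
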